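\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}

\title{Sharp Bounds for Unique and Nearly Injective\\ Decompositions of Deterministic Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a unique batch decomposition, a fraction $\eta$ of each neighbourhood of the redundancy graph must be placed in batches that occur only once in that neighbourhood. We find the minimum number of batches asymptotically, both for nearly all graphs with a given number of edges and for the worst graph of maximum degree $\Delta$. Ganesan's constant $1/|\log\eta|$ turns out to be optimal exactly when $\eta\ge 1/e$, and our worst case formula holds as long as $\eta$ is bounded away from zero and $(1-\eta)\Delta\to\infty$. We then allow each neighbourhood only a fixed number $k$ of pairs that share a batch. For graphs of codegree $o(\Delta)$ we prove that $(1+o(1))\Delta^2/(2k+1)$ batches suffice and that finite planes need this many. Thus a single repeated pair per neighbourhood saves a factor of three over injective colouring. We also construct graphs of large codegree that need a constant factor more, for every $k\ge1$.

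\vspace{0.1in}\noindent\textbf{Key words:} Unique batch decomposition; Injective colouring; Peaceful colouring; Ensemble bounds; Finite planes.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C15, 05C80, 05D40.
\end{abstract}

\section{Introduction}\label{intro}
The similar pairs of points in a dataset form its redundancy graph, and a division of the dataset into batches is a vertex colouring of this graph. If the points similar to any given point must all go to different batches, we obtain the injective colourings of Hahn, Kratochv\'il, \v{S}ir\'a\v{n} and Sotteau~\cite{hahn}. These may need about $\Delta^2$ batches when the maximum degree is $\Delta$. Ganesan~\cite{gan23,gan26} asked instead that a fraction $\eta$ of each neighbourhood be uniquely coloured, and showed that for fixed $\eta$ the number of batches needed by a random graph is linear in its average degree $d$. The upper bound in~\cite{gan26} is about $d/|\log\eta|$. The lower bound is stated there as about $2\eta d$, and the counting argument given for it yields $\eta d$. The ratio of the two bounds is unbounded both as $\eta\to0$ and as $\eta\to1$.

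For individual graphs, the closest earlier results concern proper colourings. Liu and Reed~\cite{liureed} call a proper colouring $h$-peaceful if every vertex has at most $h$ neighbours whose colour is repeated in its neighbourhood. They prove that for fixed $\mu$ and large $\Delta$ there is a $\mu\Delta$-peaceful colouring with at most $5\Delta/\mu$ colours, and that $\Delta+1$ colours cannot guarantee more than $(1/e+o(1))\Delta$ uniquely coloured neighbours. Cho, Choi, Kwon and Park~\cite{cho} and Chuet, Dai, Ouyang and Pirot~\cite{chuet} study the related $h$-conflict-free colourings, in which every vertex $v$ has at least $\min(h,d(v))$ uniquely coloured neighbours. For $h$ close to $\Delta$, their general upper bounds are $(1-o(1))\Delta^2$.

In this paper we determine how far the bounds of~\cite{gan26} can be improved. We prove a lower bound showing that $1/|\log\eta|$ is the right constant for $\eta\ge1/e$, and we show that the right constant for smaller $\eta$ is $e\eta$. The same constant governs the worst graph of given maximum degree, even if the number of repetitions allowed in a neighbourhood grows arbitrarily slowly. Our main result treats a bounded number of repetitions, where there is no concentration within a neighbourhood. We obtain the sharp bound for graphs of small codegree, and we show by an example that it fails without this restriction.

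Section~\ref{sec_ubd} contains the results on unique batch decompositions, and Section~\ref{sec_pair} contains those on decompositions with a bounded number of repetitions.

\section{Unique Batch Decompositions}\label{sec_ubd}
Let $\Gamma$ be a redundancy graph with finite vertex set $V$. We write $N(w)$ for the set of neighbours of $w$, and put $d(w)=\#N(w)$ and $N[w]=N(w)\cup\{w\}$. A \emph{batch decomposition} is a partition of $V$ into sets called batches. A vertex of a set $A\subseteq V$ is \emph{unique} in $A$ if its batch contains no other vertex of $A$. Let $\nu(A)$ be the number of vertices of $A$ that are not unique in $A$. This quantity is increasing in $A$, and it does not increase when batches are split.

\begin{definition}[\cite{gan26}]
A batch decomposition is an $(\eta,K)$-unique batch decomposition (UBD) if $N[w]$ has at least $\eta d(w)$ unique vertices whenever $d(w)\ge K$. The minimum number of batches in an $(\eta,K)$-UBD is denoted by $\Lambda_{uni}(\eta,K)=\Lambda_{uni}(\eta,K,\Gamma)$.
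\end{definition}

Throughout we put $\delta=1-\eta$, so that the requirement at $w$ reads
\begin{equation}\label{req}
\nu(N[w])\le 1+\delta d(w).
\end{equation}
The parameter $\eta$ may vary with the graph, subject to $\eta_0\le\eta<1$ for a constant $\eta_0>0$. Define
\[
c(\eta):=\begin{cases} e\eta, & \eta\le 1/e,\\ 1/|\log\eta|, & \eta\ge 1/e.\end{cases}
\]
We have $e\eta\le c(\eta)\le1/\delta$, and $\delta c(\eta)\to1$ as $\eta\to1$. Let $\PP_{n,m}$ be the uniform distribution on graphs with $n$ labelled vertices and $m$ edges.

\begin{theorem}\label{thm_ens}
Let $d=2m/n$. Suppose that $d/\log n\to\infty$, $\delta d/\log d\to\infty$, $d=o(\delta n)$ and $1/\delta\le K\le 3d/4$. Then for every $\epsilon>0$,
\[
\PP_{n,m}\Big((1-\epsilon)c(\eta)d\le\Lambda_{uni}(\eta,K)\le(1+\epsilon)c(\eta)d\Big)=1-o(1).
\]
\end{theorem}

\begin{theorem}\label{thm_worst}
Suppose that $\delta\Delta\to\infty$ and $1/\delta\le K\le\Delta/2$. The maximum of $\Lambda_{uni}(\eta,K,\Gamma)$ over all graphs $\Gamma$ of maximum degree at most $\Delta$ equals $(1+o(1))c(\eta)\Delta$. If $\delta\to0$, the upper bound is achieved by a proper colouring.
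\end{theorem}

Thus the upper bound of~\cite{gan26} is asymptotically optimal if and only if $\eta\ge1/e$, and with $\Delta$ in place of $d$ it holds for every graph. The condition $K\ge1/\delta$ says just that~(\ref{req}) tolerates one repeated pair. Since every graph of maximum degree $\Delta$ is contained in a $\Delta$-regular graph, Theorem~\ref{thm_worst} also replaces the constant $5$ of Liu and Reed by $1+o(1)$ when $\mu\to0$ and $\mu\Delta\to\infty$.

Binomial random graphs cannot supply the lower bound in the whole range of Theorem~\ref{thm_worst}. Their squares have chromatic number $\Theta(d^2/\log d)$ for $\log n\ll d\le n^{1/2-\Omega(1)}$~\cite{frieze}, which is $o(d/\delta)$ if $\delta d=o(\log d)$. When $\delta\Delta$ is small, we superimpose many finite planes instead.

Our upper bounds use a weighted form of the local lemma. The weights play the role of the fractional hitting sets of Harris and Srinivasan~\cite{harris}, and the proof is the induction used in~\cite{bern,rosen,wanless}. Let $\{X_v\}_{v\in V}$ be independent random variables and let $0<\theta<1$. A \emph{witness} is an event $A$, determined by the variables indexed by a set $W\subseteq V$, together with a weight $\omega\ge0$. Its \emph{cost} is $\omega\,\PP(A)(1-\theta)^{-\#W}$.

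\begin{lemma}\label{lem_wit}
For each $S\subseteq V$ let $E_S$ be an event determined by $\{X_v\}_{v\in S}$, with $\PP(E_\emptyset)=1$ and $E_S\subseteq E_{S'}$ whenever $S'\subseteq S$. Suppose that for every $S$ and $v\notin S$ there is a finite family of witnesses of total cost at most $\theta$ such that, on $E_S\setminus E_{S\cup\{v\}}$, the witnesses that occur have total weight at least one. Then $\PP(E_V)>0$.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem_wit}}: We show that $\PP(E_{S\cup\{v\}})\ge(1-\theta)\PP(E_S)$ by induction on $\#S$. For a witness $A$ determined by $W$, independence and the induction hypothesis give
\[
\PP(A\cap E_S)\le\PP(A)\PP(E_{S\setminus W})\le\PP(A)(1-\theta)^{-\#W}\PP(E_S).
\]
Multiplying by the weights and summing gives $\PP(E_S\setminus E_{S\cup\{v\}})\le\theta\PP(E_S)$. \qed

\medskip
We also use the symmetric local lemma~\cite{alon}: events of probability at most $x$, each mutually independent of all but at most $y$ others, can all be avoided if $ex(y+1)\le1$. We need three deviation estimates. If $Z$ is Binomial and $0<\gamma\le1/2$, then~\cite{alon}
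\begin{equation}\label{chern}
\PP(|Z-\EE Z|\ge\gamma\EE Z)\le2\exp(-\gamma^2\EE Z/4).
\end{equation}
If $Z$ is a function of $r$ independent variables, each of which can change $Z$ by at most $2$, then~\cite{mcd}
\begin{equation}\label{bdd}
\PP(|Z-\EE Z|\ge x)\le2\exp(-x^2/(2r)).
\end{equation}
If $Z$ is a sum of independent non-negative variables $\xi_i$, then the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and the exponential Markov inequality give
\begin{equation}\label{lowtail}
\PP(Z\le\EE Z-x)\le\exp\Big(-\frac{x^2}{2\sum_i\EE\xi_i^2}\Big).
\end{equation}
Below, $(k)_j=k(k-1)\cdots(k-j+1)$, and $D$ denotes a positive constant that may change between occurrences.

\medskip
\noindent\emph{Proof of the upper bound in Theorem~\ref{thm_worst}}: This part does not use the assumption $K\le\Delta/2$. Passing to a subsequence, we assume that $\eta\to\eta^*\in[\eta_0,1]$. Fix $0<\epsilon<1$. We assign $v$ to batch $X_v$, where the $X_v$ are i.i.d.\ and take no value with probability more than $z$. Their law and the constant $\theta$ are chosen below, in such a way that $z':=z(1-\theta)^{-2}\le B\delta/\Delta$ for a constant $B$.

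The event $E_S$ imposes a constraint on $N[w]\cap S$ for each $w$ with $d(w)\ge K$. Adding $v$ to $S$ affects at most $\Delta+1$ of these constraints. By Lemma~\ref{lem_wit}, it is therefore enough to find witnesses of total cost $o(1/\Delta)$ for each constraint, uniformly in $w$.

Let $\ex(A)$ be $\#A$ minus the number of batches meeting $A$, so that $\nu(A)\le2\,\ex(A)$. Put $k_w=\lfloor(1+\delta d(w))/2\rfloor$. Then $k_w\ge1$ and $\delta d(w)\le2k_w+1\le3k_w$. For $S=V$, the constraint
\begin{equation}\label{exc}
\ex(N[w]\cap S)\le k_w
\end{equation}
implies~(\ref{req}). Suppose that~(\ref{exc}) holds for $S$ and fails for $S\cup\{v\}$. Then $v\in N[w]$, and $X_v=X_u$ for some $u\in N[w]\cap S$. Also, a spanning tree in each batch gives a forest on $N[w]\cap S$ with $k_w$ edges, along which $X$ is constant.

Let $1\le j\le k_w$. For each $u\in N[w]\setminus\{v\}$ and each forest with $j$ edges on $N[w]\setminus\{v\}$, take the witness of weight $1/\binom{k_w}{j}$ stating that $X$ is constant along $uv$ and along these edges. In the situation above, at least $\binom{k_w}{j}$ of these witnesses occur. Each has probability at most $z^{j+1}$ and involves at most $2j+2$ variables. Their total cost is thus at most
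\begin{equation}\label{cost}
C_w:=z'd(w)\,\frac{\big(z'd(w)^2/2\big)^j}{(k_w)_j}.
\end{equation}

Put $\gamma=(\delta\Delta)^{-1/2}=o(1)$, and call $w$ \emph{small} if $d(w)\le\gamma\Delta$ and \emph{large} otherwise. For small $w$ we impose~(\ref{exc}) and take $j=k_w$. Using $k!\ge(k/e)^k$, we get
\[
\Delta C_w\le3Bk_w(5B\gamma)^{k_w}=O(\gamma).
\]
The treatment of large vertices depends on $\eta^*$.

\emph{\underline{Case I}}: $\eta^*=1$. Let $X_v$ be uniform on $\lceil(1+2\epsilon)\Delta/\delta\rceil$ values, and choose $\theta$ so small that $z'\le\delta/((1+\epsilon)\Delta)$. For large $w$ we again impose~(\ref{exc}). Here $k_w\to\infty$ uniformly and $z'd(w)^2/2\le(k_w+1)/(1+\epsilon)$. With $j=\lceil\sqrt{k_w}\rceil$ we get
\[
\Delta C_w\le3k_w(1+\epsilon/2)^{-j}=o(1).
\]
We may also require that adjacent vertices of $S$ lie in different batches, since the witnesses $\{X_u=X_v\}$, $u\in N(v)$, of weight one have total cost at most $\Delta z'=o(1)$. As $\delta c(\eta)\to1$ and $\epsilon$ is arbitrary, this settles Case I.

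\emph{\underline{Case II}}: $\eta^*<1$. Fix $\eta'\in(\eta^*,1)$ and put $y=c(\eta')$. If $y\ge1$, let $X_v$ be uniform on $\lceil y\Delta\rceil$ values. If $y<1$, give probability $1/\Delta$ to each of $\lfloor y\Delta\rfloor$ values, and spread the remaining mass evenly over $\lceil\epsilon\Delta\rceil$ further values. (Setting surplus vertices aside in an extra colour is an idea from~\cite{gan23}.) In both cases we may take $z=1/(\epsilon\Delta)$, and each vertex of $N[w]$ is unique in $N[w]$ with probability at least $\eta'-o(1)$.

For large $w$ we impose $\nu(N[w]\cap S)\le1+\delta d(w)$. The only witness, of weight one, is the event that~(\ref{req}) fails. By~(\ref{bdd}) it has probability at most $2e^{-D(d(w)+1)}$. Choose $\theta$ with $(1-\theta)^{-1}\le e^{D/2}$. Since $d(w)\ge\sqrt\Delta$, the cost is $o(1/\Delta)$. We obtain a UBD with at most $(c(\eta')+\epsilon)\Delta+1$ batches, and we let $\eta'\downarrow\eta^*$ and $\epsilon\downarrow0$. \qed

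\medskip
\noindent\emph{Proof of Theorem~\ref{thm_ens}}: Let $\epsilon<1/4$, and let $G$ be the Binomial random graph with edge probability $p=d/(n-1)$. The most likely number of edges of $G$ is $m$, so the $\PP_{n,m}$-probability of any event is at most $n^2$ times its probability for $G$. By~(\ref{chern}), the maximum degree is at most $(1+\epsilon)d$ with $\PP_{n,m}$-probability $1-o(1)$. The upper bound now follows from the one just proved.

For the lower bound write $c=c(\eta)$. Fix an assignment of the vertices to $q=\lfloor(1-2\epsilon)cd\rfloor$ batches, and fix a vertex $w$. Put $A_0=1/(\epsilon\eta_0)$. Remove $w$ and cut the batches into non-empty pieces of at most $A_0/p$ vertices. This can be done with $q'\le q+2d/A_0\le(1-\epsilon)cd$ pieces. Let the $i$th piece have $n_i$ vertices, of which $Z_i$ are adjacent to $w$ in $G$, and put
\[
x_i=n_ip,\qquad \xi_i=Z_i\ind(Z_i\ge2),\qquad \xi=\sum_i\xi_i.
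\]
Then $\sum_ix_i=d$, the $\xi_i$ are independent, $\xi\le\nu(N[w])$, and
\begin{equation}\label{mean}
\EE\xi_i=x_i\big(1-(1-p)^{n_i-1}\big)\ge x_i(1-e^{p-x_i}).
\end{equation}

The next estimate refines the bound $xe^{-x}\le1/e$ used in~\cite{liureed}. Let $f(x)=xe^{-x}$ for $x\le1$ and $f(x)=1/e$ for $x\ge1$. This function is concave and dominates $xe^{-x}$. The function $g(y)=yf(1/y)$ is the inverse of $c(\cdot)$, and $yg'(y)/g(y)=\min(1,1/y)\ge\delta$ for $y\le c$. By Jensen's inequality,
\[
\sum_ix_ie^{-x_i}\le d\,g(q'/d)\le d\,g((1-\epsilon)c)\le d\eta e^{-\epsilon\delta}.
\]
For large $n$ we have $p\le\epsilon\delta/2$. With $\epsilon_1=\eta_0\epsilon/16$, we deduce from~(\ref{mean}) that
\[
\EE\xi\ge d(1-\eta e^{-\epsilon\delta/2})\ge(1+4\epsilon_1)\delta d.
\]
From~(\ref{mean}) and $1-e^{-y}\ge y/(1+y)$ we also get
\[
\EE\xi_i^2\le2\EE Z_i(Z_i-1)=2x_i(x_i-p)\le2(1+A_0)\EE\xi_i.
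\]
By~(\ref{chern}) and~(\ref{lowtail}), outside an event of probability at most $e^{-D\delta d}$ we have $|d(w)-d|\le\epsilon_1d$ and $\xi\ge(1-\epsilon_1)\EE\xi\ge(1+2\epsilon_1)\delta d$. In that case $d(w)\ge K$ and~(\ref{req}) fails.

Hence the event $E_w$ that $d(w)<K$ or~(\ref{req}) holds has probability at most $e^{-D\delta d}$. Each edge of the complete graph influences at most two of these events, so Finner's inequality~\cite{finner} gives $\PP(\bigcap_wE_w)\le\prod_w\PP(E_w)^{1/2}$. There are $q^n\le d^{2n}$ assignments, and therefore
\[
\PP_{n,m}(\Lambda_{uni}(\eta,K)\le q)\le n^2d^{2n}e^{-D\delta dn/2}=o(1).
\]
Since $\epsilon$ is arbitrary, the theorem follows. \qed

\medskip
\noindent\emph{Proof of the lower bound in Theorem~\ref{thm_worst}}: Put $h=\delta\Delta$ and fix $0<\epsilon<1/4$. If $h\ge(\log\Delta)^2$, apply Theorem~\ref{thm_ens} with $n=\Delta^3$ and $m=\lfloor(1-\epsilon)\Delta n/2\rfloor$. Nearly all of these graphs have maximum degree at most $\Delta$, and the bound follows.

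Suppose now that $h<(\log\Delta)^2$. Fix an integer $\tau\ge2$, and put $t=2\tau$ and $L=\lceil(1+\epsilon)h/(\tau-1)\rceil$, so that $L\to\infty$. By the prime number theorem there is a prime $p$ with $L(p+1)\le\Delta$ and $Lp=(1-o(1))\Delta$. Let $U$ be a set of $n_0=Lp^2$ vertices, and let $\varphi_1,\ldots,\varphi_L$ be independent uniformly random $L$-to-one maps from $U$ onto the plane $\mathbb{F}_p^2$.

Call a map \emph{degenerate} on a set if it sends two of its elements to the same point, or three of them to collinear points. For a given $t$-set this has probability at most $D/p$. The probability that some $t$-set has at least $3t$ degenerate maps is therefore at most $n_0^t(LD/p)^{3t}=o(1)$. Fix maps for which this does not happen. For each $i$ and each line $\ell$, add a new vertex adjacent to $\varphi_i^{-1}(\ell)$. The vertices of $U$ have degree $L(p+1)$, and the new vertices have degree $Lp\ge K$.

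Suppose that this graph has an $(\eta,K)$-UBD with $q\le n_0/\tau$ batches, containing $x_1,\ldots,x_q$ vertices of $U$. Let $u\in U$ lie in batch $j$, and choose $\min(x_j,t)-1$ other vertices of $U$ in that batch. Under at least $L-3t$ of the maps, their images lie on distinct lines through the image of $u$. Each such line gives a neighbourhood in which $u$ is not unique. Summing over the new vertices $w$ and using $x\min(x,t)\ge2\tau x-\tau^2$, we get
\[
\sum_w\nu(N[w])\ge(L-3t)\sum_jx_j\big(\min(x_j,t)-1\big)\ge(L-3t)(\tau-1)n_0\ge(1+\epsilon-o(1))hn_0.
\]
By~(\ref{req}), the same sum is at most $Lp(p+1)(1+h)=(1+o(1))hn_0$, a contradiction. Hence
\[
\Lambda_{uni}(\eta,K)>\frac{n_0}{\tau}=(1-o(1))\frac{\tau-1}{(1+\epsilon)\tau}\cdot\frac{\Delta}{\delta}.
\]
Since $c(\eta)\le1/\delta$, it remains to take $\tau$ large and $\epsilon$ small. \qed

\section{Nearly Injective Decompositions}\label{sec_pair}
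When $\delta\Delta$ is bounded, condition~(\ref{req}) allows only a bounded number of repetitions in a neighbourhood. In this section we count these repetitions exactly. A \emph{repeated pair} is an unordered pair of distinct vertices in the same batch.

\begin{definition}
For an integer $k\ge0$, a $k$-pair decomposition is a batch decomposition in which adjacent vertices lie in different batches and every set $N[w]$ contains at most $k$ repeated pairs. The minimum number of batches in such a decomposition is denoted by $\Lambda_{pair}(k,\Gamma)$.
\end{definition}

A $k$-pair decomposition is an $(\eta,K)$-UBD whenever $\delta K\ge2k-1$. For $k=0$, greedy colouring uses at most $\Delta^2+1$ batches, and incidence graphs of finite planes show that this is asymptotically optimal~\cite{hahn}. The \emph{codegree} of a graph is the largest number of common neighbours of two distinct vertices.

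\begin{theorem}\label{thm_pair}
Let $k\ge1$ be fixed and let $\Delta\to\infty$.

$(a)$ Suppose $1\le\kappa=o(\Delta)$. The maximum of $\Lambda_{pair}(k,\Gamma)$ over all graphs of maximum degree at most $\Delta$ and codegree at most $\kappa$ equals
\[
(1+o(1))\frac{\Delta^2}{2k+1}.
\]

$(b)$ There are constants $0<\alpha_k\le\beta_k$, with $\beta_k\to0$ as $k\to\infty$, such that for all large $\Delta$ the maximum over all graphs of maximum degree at most $\Delta$ satisfies
\[
(1+\alpha_k)\frac{\Delta^2}{2k+1}\le\max_\Gamma\Lambda_{pair}(k,\Gamma)\le(1+\beta_k)\frac{\Delta^2}{2k+1}.
\]
\end{theorem}

So planes remain asymptotically extremal among graphs of small codegree for every $k$, but among all graphs only for $k=0$. Taking $k=1$ in $(a)$, every graph of codegree $o(\Delta)$ has a $2$-peaceful colouring with $(1/3+o(1))\Delta^2$ colours. For $\Delta$-regular graphs this colouring is $(\Delta-2)$-conflict-free. The constant $1/3$ is optimal for $2$-peaceful colourings too, since our lower bounds use only open neighbourhoods.

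The value $\Delta^2/(2k+1)$ also arises when Lov\'asz's partition theorem~\cite{lovasz} is applied to the square of $\Gamma$. That theorem limits the number of repeated pairs at each vertex, but it allows many of them to fall in one neighbourhood. In part $(a)$ the average neighbourhood may be forced to contain $k-o(1)$ repeated pairs, while none may contain more than $k$.

Throughout the proofs we put $a=2k+1$.

\medskip
\noindent\emph{Proof of the lower bounds in Theorem~\ref{thm_pair}}: Suppose that a set $U$ of $n_0$ vertices is divided into $q$ batches. Suppose also that there are $Z$ subsets of $U$ which together cover all pairs of $U$, each containing at most $k$ repeated pairs. For integers $x$ we have $(x-a)(x-a+1)\ge0$, that is, $\binom x2\ge2kx-ka$. Summing over the batches gives $kZ\ge2kn_0-kaq$, so
\begin{equation}\label{count}
q\ge\frac{2n_0-Z}{a}.
\end{equation}
For $(a)$, take the incidence graph of the points and lines of $\mathbb{F}_p^2$, where $p$ is the largest prime below $\Delta$. It has codegree one, and~(\ref{count}) applies with $n_0=p^2$ and $Z=p^2+p$.

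For $(b)$ we use a slightly smaller plane. This causes only a second order loss in~(\ref{count}), while the spare degree can be used to merge lines, which gives a first order gain. Put
\[
r=2k+2,\qquad M_0=\frac12\binom{2r}{r},\qquad \zeta=\frac1{4M_0},
\]
and let $p$ be the largest prime with $p+1\le(1-\zeta)\Delta$. Replace each point of $\mathbb{F}_p^2$ by one or two vertices, so that every line has between $\Delta-2\Delta^{2/3}$ and $\Delta-r$ vertices. By~(\ref{bdd}) and the union bound, this is achieved with high probability by doubling the points independently with probability $(\Delta-\Delta^{2/3})/p-1$. The resulting set $U$ has $n_0=(1-o(1))p\Delta$ vertices. For each line, add a new vertex adjacent to all vertices of that line.

Next choose $y=\lfloor\zeta\Delta/M_0\rfloor$ parallel classes, and form $\lfloor p/2\rfloor$ disjoint couples of lines in each. Cut both lines of a couple into $r$ pieces of at most $\Delta/r$ vertices. For every choice of $r$ of these $2r$ pieces, add a new vertex adjacent to their union. New vertices have degree at most $\Delta$, and vertices of $U$ have degree at most $p+1+M_0y\le\Delta$.

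Any $k+1$ pairs in the union of a couple involve at most $r$ vertices, so they lie in a single neighbourhood. This union therefore contains at most $k$ repeated pairs, and~(\ref{count}) applies with $Z=p(p+1)-y\lfloor p/2\rfloor$. Now
\[
\frac{2n_0-Z}{\Delta^2}\longrightarrow2(1-\zeta)-(1-\zeta)^2+2\zeta^2(1-\zeta)=1+\zeta^2-2\zeta^3,
\]
so we may take $\alpha_k=\zeta^2/2$. \qed

\medskip
\noindent\emph{Proof of the upper bound in Theorem~\ref{thm_pair}$(b)$}: The greedy bound gives some $\beta_k$ for every $k$. Now fix $0<\epsilon<1$, and let the $X_v$ be uniform on $q=\lceil(1+2\epsilon)(\Delta+1)^2/(2k)\rceil$ values. Choose $\theta=\theta(\epsilon)$ so that $z'=(1-\theta)^{-2}/q\le2k/((1+\epsilon)(\Delta+1)^2)$.

In Lemma~\ref{lem_wit} we forbid two adjacent vertices, or three vertices of a set $N[w]$, from sharing a batch. Taking these events themselves as witnesses costs $O(\Delta/q+\Delta^3/q^2)=o(1)$. We also impose~(\ref{exc}) with $k_w=k$ for every $w$. By~(\ref{cost}) with $j=\lceil\sqrt k\rceil$, this costs at most $2k(1+\epsilon/2)^{-j}\le\theta/2$ in total, provided $k\ge k_0(\epsilon)$. These constraints together define a $k$-pair decomposition, so we may take $\beta_k\to0$. \qed

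\medskip
\noindent\emph{Proof of the upper bound in Theorem~\ref{thm_pair}$(a)$}: The plan is as follows. If we split the vertices into $a$ types and colour the types injectively and independently from a common palette, then a neighbourhood receives slightly fewer than $k$ repeated pairs in expectation. We modify this process so that it avoids neighbourhoods that are already full, while its local distribution stays exactly the same.

Fix $\epsilon$ with $1/\epsilon\ge3$ an integer, and put
\[
M=\frac{4a}{\epsilon},\qquad J=\frac{2a}{\epsilon},\qquad \sigma=\epsilon^{MJ},\qquad T=\frac{akM}{\sigma^2\epsilon^3}.
\]
Let $\lambda$ be a multiple of $1/\epsilon$ that is sufficiently large in terms of these constants, and put
\[
b=(1+3\epsilon)\lambda,\qquad R=2a\lambda+1,\qquad \rho=T(R+1).
\]
None of these integers depends on $\Delta$, and implied constants below may depend on them. Finally put $s=\Delta+\Delta^{2/3}$ and $Q=\lceil s^2/(aT\lambda)\rceil$.

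\emph{\underline{Step 1}: Reduction to bounded degree}. Applying~(\ref{bdd}) and the symmetric local lemma to a random partition, we divide $V$ into \emph{rounds} $V_1,\ldots,V_T$ with $\#(N[w]\cap V_t)\le s/T$ for all $w$ and $t$. For distinct $u,v$ let $H(uv)=\{w:u,v\in N[w]\}$. The pair $uv$ is \emph{linked} if $H(uv)\neq\emptyset$, and \emph{heavy} if it is an edge of $\Gamma$ or $\#H(uv)>M$. For $v\in V_t$,
\begin{equation}\label{links}
\sum_{u\in V_t\setminus\{v\}}\#H(uv)\le\frac{s^2}{T}\le a\lambda Q.
\end{equation}
In particular, $v$ lies in at most $a\lambda Q/M+\Delta\le\epsilon\lambda Q/2$ heavy pairs within $V_t$.

For $t=1,\ldots,T$ in turn, we give each vertex of $V_t$ a \emph{block} in $\{1,\ldots,Q\}$ and a \emph{type} in $\{1,\ldots,a\}$. Let $F_t$ be the graph on $V_t$ that joins linked vertices in the same block. An edge $uv$ of $F_t$ is \emph{active} if it is not heavy and its ends have different types. The \emph{labels} of an active edge $uv$ are the elements of $H(uv)$, and other edges have no labels.

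Form a graph $I_t$ on $V$ together with a disjoint copy $\{w^*:w\in V\}$ as follows. Take the edges of $F_1,\ldots,F_t$, and join $w^*$ to both ends of each of these edges that has label $w$. The graph $I_0$ has no edges. Distinct $w,w'$ are \emph{$t$-close} if their copies are at distance at most $2\rho$ in $I_{t-1}$. We require the following properties.
\begin{itemize}
\item[(i)] Each vertex lies in at most $2a\lambda$ edges of $F_t$. At most $(1+\epsilon)\lambda$ of them lead to its own type, and at most $\epsilon\lambda$ of them are heavy.
\item[(ii)] No three vertices of a set $N[w]\cap V_t$ are in the same block.
\item[(iii)] Each $w$ labels at most $(1+\epsilon)k\lambda/T$ edges of $F_t$.
\item[(iv)] If $w,w'$ are $t$-close, then no path in $F_t$ of length between $1$ and $2R$ has its first edge inside $N[w]$ and its last edge inside $N[w']$.
\end{itemize}

Suppose that these hold in all earlier rounds. Then $I_{t-1}$ has bounded degree, so each $w$ is $t$-close to $O(1)$ others. Let $X_v$, $v\in V_t$, be independent uniform choices of a block and a type, and let $E_S$ be the event that (i)--(iv) hold when only the vertices of $S$ are retained. Choose $\theta$ with $(1-\theta)^{-2}=1+\epsilon/4$ and put $j=\lceil\sqrt\lambda\rceil$. We list the witnesses for adding $v$ to $S$.

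Each of the three bounds in (i) counts edges of a certain kind. Given the variable at a vertex, the edges of that kind at the vertex appear independently. Their expected number is at most $\mu$, where $\mu=a\lambda$, $\lambda$ and $\epsilon\lambda/2$ respectively, and the permitted number is an integer $\ell\ge(1+\epsilon)\mu$. If adding $v$ breaks the bound, then there is an edge $uv$ of that kind, one of whose ends lies in at least $\ell$ further such edges. As witnesses we take an edge $uv$ together with $j$ further edges at one of its ends, with weight $1/\binom\ell j$. For large $\lambda$ the total cost is at most
\[
2\mu\,\frac{\mu^j}{(\ell)_j}(1+\epsilon/4)^{j+1}\le2a\lambda\,\frac{(1+\epsilon/4)^{j+1}}{(1+\epsilon/2)^j}.
\]

For (iii), the expected number of edges with label $w$ is at most
\[
\frac12\Big(\frac sT\Big)^2\frac{a-1}{aQ}\le\frac{k\lambda}{T}=:\mu,
\]
and the permitted number is $\ell=\lfloor(1+\epsilon)\mu\rfloor$. If adding $v$ breaks (iii) at $w$ but does not break (ii), then there are $\ell+1$ disjoint edges with label $w$, one of which contains $v$. As witnesses we take an edge at $v$ and $j$ further edges, all disjoint and with a common label, with weight $1/\binom\ell j$. By~(\ref{links}) the cost is at most $a\lambda\mu^j(1+\epsilon/4)^{j+1}/(\ell)_j$. All costs so far tend to zero as $\lambda\to\infty$, so for large $\lambda$ their sum is at most $\theta/2$.

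For (ii) and (iv), the witnesses are the forbidden configurations containing $v$, with weight one. Those for (ii) cost $O(s^3/Q^2)=o(1)$. A given path of length $i$ appears with probability at most $Q^{-i}=O(s^{-2i})$, so for (iv) it suffices to show that there are $o(s^{2i})$ candidate paths through $v$.

If $i=1$, there are at most $s$ choices for $w$, then $O(1)$ for $w'$, and then at most $\kappa+2=o(s)$ for the other vertex, which lies in $N[w]\cap N[w']$. This is the only use of the codegree assumption. If $i\ge2$, we may assume by reversing the path that $v$ is not its last vertex. Build the first $i-1$ edges outwards from $v$, choosing for each edge a closed neighbourhood containing it and then its other end. For the first edge of the path we choose $N[w]$. This gives $O(s^{2i-2})$ possibilities, including the choice of $w$. There remain $O(1)$ choices for $w'$ and at most $s$ for the last vertex, for a total of $O(s^{2i-1})$.

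Lemma~\ref{lem_wit} now provides blocks and types satisfying (i)--(iv). We fix them for all rounds.

\emph{\underline{Step 2}: Random values}. Colour each $F_t$ properly with \emph{levels} $1,\ldots,R$, and direct each edge towards its end of higher level. We give each vertex $v$ a value $Y_v\in\{1,\ldots,b\}$, proceeding round by round and, within a round, in order of level. Each vertex makes its random choice using its own independent random seed. Say that $w$ is \emph{open} in round $t$ if fewer than $k$ edges with label $w$ from earlier rounds have equal values at their ends. We will show by induction on $t$ that
\begin{equation}\label{open}
\PP(w\text{ is open in round }t)\ge\epsilon\quad\text{for all }w,
\end{equation}
and
\begin{equation}\label{equal}
\PP(Y_u=Y_v)\le1/b\quad\text{for all edges }uv\text{ of }F_t.
\end{equation}
Assume~(\ref{equal}) for the earlier rounds. By (iii), the expected number of earlier edges with label $w$ and equal values is at most $(1+\epsilon)k\lambda/b\le(1-\epsilon)k$. Markov's inequality then gives~(\ref{open}).

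We now define the rule for $v\in V_t$. Let $\mathcal{L}_v$ be the set of values not taken by the in-neighbours of $v$ of its own type. By (i), $\#\mathcal{L}_v\ge2\epsilon\lambda$. Call $i\in\mathcal{L}_v$ \emph{crowded} if more than $J$ in-neighbours of $v$ have value $i$. Let $B_i$ be the set of labels of the edges entering $v$ from vertices of value $i$. By (ii), the sets $B_i$ are disjoint. Put $\xi_i=1$ if $i$ is crowded, and otherwise put
\[
\xi_i=\prod_{w\in B_i}\frac{\ind(w\text{ is open in round }t)}{\PP(w\text{ is open in round }t)}.
\]
(Dividing by the probability that a resource is still available is a familiar device in semi-random colouring and in online rounding; compare~\cite{alaei}.) The product has at most $MJ$ factors, so $0\le\xi_i\le1/\sigma$. Let $\bar\xi$ be the average of the $\xi_i$ over $\mathcal{L}_v$. The vertex $v$ \emph{selects} the value $i\in\mathcal{L}_v$ with probability
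\begin{equation}\label{select}
p_i=\frac{\xi_i}{\#\mathcal{L}_v\,\max(1,\bar\xi)}\le\frac1{2\sigma\epsilon\lambda}.
\end{equation}
With the remaining probability $\max(0,1-\bar\xi)$, it \emph{aborts}.

A vertex that aborts still receives a value. Let $\EE'$ denote expectation when the values of the in-neighbours are held fixed and the indicators of being open are replaced by independent variables with the same marginals. Under $\EE'$ the $\xi_i$ are independent, with mean one and variance at most $1/\sigma$. The numbers $1/\#\mathcal{L}_v-\EE'p_i$ are therefore non-negative, and their sum is the probability of aborting under $\EE'$. On aborting, $v$ draws $Y_v$ from $\mathcal{L}_v$ with probabilities proportional to these numbers (or uniformly, if they all vanish). Consequently, under $\EE'$ the value $Y_v$ is exactly uniform on $\mathcal{L}_v$, and for large $\lambda$ the probability of aborting is at most
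\begin{equation}\label{abort}
\EE'|1-\bar\xi|\le(2\sigma\epsilon\lambda)^{-1/2}\le\epsilon.
\end{equation}

We next show that $\EE'$ describes the true process locally. Let $A_v$ consist of $v$ and all vertices with a directed path to $v$. These lie in one block, within distance $R-1$ of $v$. The choice made by $v$ is determined by the seeds of $A_v$ and by which labels of the edges entering vertices of $A_v$ are open. By induction on $t$, it follows that
\begin{itemize}
\item whether $w$ is open in round $t$ is determined by the seeds within distance $(t-1)(R+1)$ of $w^*$ in $I_{t-1}$, all of which belong to earlier rounds;
\item the choice made by $v\in V_t$ is determined by the seeds within distance $t(R+1)-1$ of $v$ in $I_t$.
\end{itemize}
Consider the edges entering vertices of $A_v$. By (ii), no two of them share a label. Any two of them, equal or not, are the first and last edges of a path of length at most $2R$. By (iv), no two of their labels are $t$-close. The events that these labels are open thus depend on disjoint sets of seeds, and they are mutually independent.

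Expose the vertices of $A_v$ in order of level. When we reach $u$, no previously exposed vertex has consulted the labels of the edges entering $u$. So the conditional law of the choice made by $u$ is its law under $\EE'$. In particular,~(\ref{abort}) bounds the true probability that $v$ aborts. Moreover, $\{Y_u\}_{u\in A_v}$ has the law of the process in which each $u$ simply takes a uniform value from $\mathcal{L}_u$. In that process different types evolve independently, and by symmetry each $Y_u$ is uniform on $\{1,\ldots,b\}$. For an edge $uv$ entering $v$, the probability that $Y_u=Y_v$ is therefore $1/b$ if the types differ and zero otherwise. This proves~(\ref{equal}) and completes the induction.

\emph{\underline{Step 3}: The decomposition}. An active edge $uv$ entering $v$ is a \emph{hit} if $v$ selects the value $Y_u$ without aborting. We \emph{discard} $v$ if one of the following occurs.
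\begin{itemize}
\item[(1)] The vertex $v$ aborts.
\item[(2)] More than $J$ in-neighbours of $v$ have value $Y_v$.
\item[(3)] Some heavy edge $uv$ entering $v$ has $Y_u=Y_v$.
\item[(4)] Some hit entering $v$ shares a label with another hit of the same round.
\end{itemize}
Each of these has probability at most $\epsilon$. For (1) this is~(\ref{abort}). For (2) and (3), property (i), estimate~(\ref{equal}) and Markov's inequality give the bounds $2a\lambda/(bJ)$ and $\epsilon\lambda/b$. For (4), properties (i) and (iii) leave at most $2a\lambda\cdot M\cdot2k\lambda/T$ pairs of edges to consider. The two edges of a pair are disjoint by (ii), and~(\ref{select}) holds whatever the earlier choices are. So the probability of (4) is at most
\[
\frac{4akM\lambda^2}{T}\cdot\frac1{(2\sigma\epsilon\lambda)^2}=\epsilon.
\]

Whether $v$ is discarded depends only on the seeds within distance $\rho+2$ of $v$ in $I_T$, a graph of bounded degree. Each $N[w]$ can thus be split into $O(1)$ classes, within each of which the vertices are discarded independently. By~(\ref{bdd}), the event that $N[w]$ contains more than $5\epsilon s$ discarded vertices has probability at most $e^{-Ds}$. It shares seeds with $O(s^2)$ other events of this form. By the symmetric local lemma, we may fix the seeds so that none of these events occurs.

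Each discarded vertex is now linked to at most $5\epsilon s^2$ other discarded vertices. We place the discarded vertices greedily in at most $5\epsilon s^2+1$ batches of their own, keeping linked vertices apart. Two remaining vertices are put in the same batch exactly when they have the same round, block and value.

Consider a repeated pair in $N[w]$. Neither of its vertices is discarded, and it is an edge $uv$ of some $F_t$, say entering $v$. Its ends have different types because $Y_v\in\mathcal{L}_v$, and it is not heavy by (3). In particular it is not an edge of $\Gamma$. Since every edge of $\Gamma$ lies in some $N[w]$, adjacent vertices are in different batches.

By (1), the edge $uv$ is a hit with label $w$, and by (4) it is the only such hit in round $t$. By (2), the selected value $Y_v$ is not crowded. Since $\xi_{Y_v}>0$, it follows that $w$ is open in round $t$. Apply this to the last round in which $N[w]$ receives a repeated pair. That round contributes one pair, and the earlier rounds contribute at most $k-1$.

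We have obtained a $k$-pair decomposition with at most
\[
TQb+5\epsilon s^2+1=\Big(\frac{1+3\epsilon}{2k+1}+5\epsilon+o(1)\Big)\Delta^2
\]
batches. Letting $\epsilon\downarrow0$ finishes the proof. \qed

\medskip
\emph{\underline{Future Work}}: We have not determined the best constant in Theorem~\ref{thm_pair}$(b)$, even for $k=1$, and we have made no attempt to optimize $\alpha_k$. It would also be interesting to find the ensemble asymptotics when $(1-\eta)d$ has order $\log d$, just outside the range of Theorem~\ref{thm_ens}.

\end{document}
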